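\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=3cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\eR}{\mathbb{R}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator*{\argmin}{argmin}

\title{Best Achievable Convergence Rate of the\\ Majorize-Minimize Subspace Algorithm}
\author{Claude}
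\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One-step estimates for the Majorize-Minimize (MM) subspace algorithm suggest that the best search subspace is the whole space. We show that this can fail along a trajectory, and we determine how fast the algorithm can converge when its subspaces are arbitrary. We consider the batch strongly convex case, with unit stepsize and a bounded majorant curvature that is continuous at the minimizer. Let $\kl$ and $\ku$ be the extreme eigenvalues of this curvature relative to the Hessian at the minimizer. Barring finite termination, the best decay rate of the cost is $(1-1/\kl)^2$. It is attained from every initial point by subspaces built from the minimizer, whereas on quadratics the whole space generically gives $(1-1/\ku)^2$.

For a quadratic cost and a constant curvature, we also evaluate how many iterations must be lost in reaching the best rate. If $\kl>1$, a closed formula gives this number within a factor $1+1/(4\kl(\kl-1))$. If $\kl=1$, the minimizer can be reached exactly, and the least number of iterations is $2\rho+O(\log 2\rho)$, where $\rho$ is the relative curvature along the initial error. For $\kl>1$, the best rate and the least loss cannot be improved, and are respectively attained and approached on suitable problems, when the subspaces must contain the gradient and the current iterate.
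\end{abstract}

{\small \emph{Keywords}: convergence rate, lower bounds, subspace algorithms, majorization-minimization, half-quadratic algorithms, optimal control.}

\section{Introduction}

Two ingredients define a Majorize-Minimize (MM) subspace algorithm \cite{CIM11,CJPT13}: a quadratic majorant of the cost function \cite{HL04}, and a sequence of search subspaces over which this majorant is minimized. Searching the whole space gives the half-quadratic algorithm, whose local rate is known \cite{AIG06,NN05}. For subspaces containing the gradient and the current iterate, Chouzenoux and Pesquet \cite{CP16} bounded the decay of the cost at iteration $n$ by a factor $\theta_n$, which can only decrease when the subspace is enlarged. They accordingly ranked the half-quadratic algorithm first and a gradient-like algorithm last. However, $\theta_n$ is an upper estimate for a single step. It does not tell how much a good sequence of subspaces could gain.

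Other available results address different questions. Extrapolation accelerates MM methods by leaving the class of algorithms considered here \cite{VR08,ZAL11}. Worst-case lower bounds are known for exact minimization along the gradient \cite{KGT17} and over subspaces built from a prescribed memory \cite{KDG26}. These bounds fix the rule and look for a hard function. An example in which a greedy choice of direction is not optimal over two exact line searches appears in \cite{PMDS26}. We are not aware of a result that fixes the problem and optimizes over all sequences of MM subspaces.

We study this optimization in the batch case. The best asymptotic rate turns out to be governed by the direction in which the majorant is tightest, while the half-quadratic rate is governed by the direction in which it is loosest. Reaching the best rate has a price, which we evaluate for quadratic costs and constant majorant curvature. The corresponding continuous-time control problem is the motion of a particle on an ellipsoid under a linear central force. Its separation in elliptic coordinates is due to Jacobi \cite{Jacobi}, and the description of these coordinates as eigenvalues of a low-rank perturbation is classical \cite{Moser80}. We borrow both ideas, and prove what we need from them. Our optimal subspaces use the minimizer, so they provide a benchmark rather than a practical method. Still, we exhibit problems on which the gradient-like algorithm of \cite{CP16} attains the best rate, and beats the half-quadratic algorithm by an arbitrarily large factor.

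Section~\ref{se:algo} recalls the algorithm and the estimates of \cite{CP16}. The results are stated and discussed in Section~\ref{se:rate}, and proved in the appendices.

\section{MM subspace algorithm}\label{se:algo}

\subsection{Optimization problem}

The function to be minimized is
\begin{equation}\label{e:F}
F\colon \eR^N\to\eR\colon h\mapsto \tfrac12 h^\top R h-r^\top h+\Psi(h),
\end{equation}
where $r\in\eR^N$, $R$ is symmetric positive definite, and $\Psi$ is convex, bounded from below and of class $C^2$. We denote by $\hh$ its minimizer, and we set $F^*=F(\hh)$ and $H=\nabla^2F(\hh)$.

\subsection{Majorant function}

The surrogate at a point $h$ is
\[
\Theta(h+d,h)=F(h)+\nabla F(h)^\top d+\tfrac12 d^\top A(h)d,\qquad A(h)=R+B(h),
\]
where $B(h)$ is symmetric and nonnegative definite.

\begin{assumption}\label{a:maj}
For every $h$, $F\le\Theta(\cdot,h)$. The mapping $B$ is bounded, and it is continuous at $\hh$.
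\end{assumption}

Continuity is the only addition to the batch setting of \cite{CP16}. Let $A=A(\hh)$, so that $A\succeq H$. The looseness of the majorant along $v\neq0$ is measured by
\[
\rho(v)=\frac{v^\top Av}{v^\top Hv}.
\]
The eigenvalues of $H^{-1}A$ are denoted by $1\le\kl=\kappa_1\le\dots\le\kappa_N=\ku$. The eigenspace associated with $\kl$ is denoted by $\cV$, and we set
\[
q=1-1/\kl .
\]

\subsection{Iteration}

Given $h_1$ and matrices $D_n$ with $N$ rows, the algorithm reads \cite{CIM11}
\begin{equation}\label{e:MM}
(\forall n\ge1)\qquad h_{n+1}=\argmin_{h\in h_n+\ran D_n}\Theta(h,h_n).
\end{equation}
We call \emph{run} any sequence obtained in this way, whatever the matrices $D_n$. The step $d=h_{n+1}-h_n$ is characterized by $d\in\ran D_n$ and $D_n^\top(\nabla F(h_n)+A(h_n)d)=0$. Hence a run can go from $h$ to $h+d$ if and only if
\begin{equation}\label{e:step}
d^\top\big(\nabla F(h)+A(h)d\big)=0,
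\end{equation}
and the single column $D_n=d$ then suffices. The algorithm of \cite{CP16} is the special case in which the following holds.

\begin{assumption}\label{a:grad}
For every $n\ge1$, $\nabla F(h_n)$ and $h_n$ belong to $\ran D_n$.
\end{assumption}

This covers the half-quadratic algorithm, $D_n=I_N$, and the gradient-like algorithm, $D_n=[-\nabla F(h_n),h_n]$. It also covers the memory gradient algorithm, which adds the column $h_n-h_{n-1}$ to the latter. Assumption~\ref{a:grad} is in force only where we say so.

\subsection{Known convergence results}

Under Assumptions~\ref{a:maj} and~\ref{a:grad}, $h_n\to\hh$ \cite[Proposition~1]{CP16}. Moreover, for small $\epsilon>0$ and large $n$,
\[
F(h_{n+1})-F^*\le\theta_n\big(F(h_n)-F^*\big),
\qquad
\theta_n\ge\underline{\theta}_n=1-(1+\epsilon)^{-1}\kl_n^{-1},
\]
where $\kl_n$ is the least eigenvalue of $\nabla^2F(h_n)^{-1}A(h_n)$ \cite[Proposition~2]{CP16}. Thus $q$ is the limit of the most favorable value $\underline\theta_n$, as $n\to+\infty$ and then $\epsilon\to0$.

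\section{Optimal convergence rate}\label{se:rate}

\subsection{General cost functions}

Our first result shows that the most favorable rate of \cite{CP16} can be squared, and that no choice of subspaces does better.

\begin{proposition}\label{p:rate}
Suppose that Assumption~\ref{a:maj} holds, and let $h_1\neq\hh$.
\begin{enumerate}
\item\label{p:rate1} Every run which never reaches $\hh$ satisfies
\begin{equation}\label{e:ratio}
\liminf_{n\to+\infty}\frac{F(h_{n+1})-F^*}{F(h_n)-F^*}\ge q^2 .
\end{equation}
\item\label{p:rate2} For every $v\ne0$, there is a run from $h_1$, with one-column matrices $D_n$, which reaches the line $\hh+\eR v$ in finitely many iterations and then uses $D_n=v$. Either this run reaches $\hh$, or the ratio in \eqref{e:ratio} tends to $(1-1/\rho(v))^2$. For $v\in\cV$, this limit is $q^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:rate}.
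\end{proof}

\begin{remark}
Suppose that $\Psi(h+tv)=\Psi(h)$ and $B(h)v=0$ for all $h$ and $t$. This happens for the usual half-quadratic majorants of a penalty on finite differences, $v$ being a constant signal. Then $\kl=1$ and the majorant is exact along $v$. The run in \ref{p:rate2} therefore reaches $\hh$ in finitely many iterations.
\end{remark}

\subsection{Quadratic case}

To quantify the transient phase, we make the following assumption.

\begin{assumption}\label{a:quad}
$F$ is quadratic with Hessian $H$, $A(h)\equiv A\succeq H$, and $h_1\neq\hh$.
\end{assumption}

The half-quadratic algorithm then multiplies the error by $I_N-A^{-1}H$. If $\ku>1$, its rate is $(1-1/\ku)^2$ for almost every $h_1$. Once the error lies in $\cV$, the choice $D_n=h_n-\hh$ multiplies it by $q$ at each iteration.

When $\kl>1$, we associate with a run the numbers $\Delta_n$ defined by
\begin{equation}\label{e:delay}
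F(h_{n+1})-F^*=q^{2(n-\Delta_n)}\big(F(h_1)-F^*\big).
\end{equation}
We will see that $(\Delta_n)_{n\ge1}$ is well defined, nonnegative and nondecreasing. Its limit, which may be infinite, is called the \emph{delay} of the run. It counts the iterations lost with respect to a decay at the best rate from the start. The infimum of the delay over all runs from $h_1$ is denoted by $\Delta^*(h_1)$.

\begin{proposition}\label{p:delay}
Suppose that Assumption~\ref{a:quad} holds. Set $\rho_1=\rho(h_1-\hh)$ and
\[
m=2\rho_1+(2\kl-1)\Big(2+\log\frac{2\rho_1-1}{2\kl-1}\Big).
\]
\begin{enumerate}
\item\label{p:delay1} Some run reaches $\hh+\cV$ in at most $m$ iterations.
\item\label{p:delay2} If $\kl>1$, then $2(\rho_1-\kl)\le\Delta^*(h_1)\le m$.
\item\label{p:delay3} If $\kl=1$, then the least number $n^*$ of iterations in which a run can reach $\hh$ satisfies
\[
2\rho_1-1\le n^*\le 2\rho_1+3+\log(2\rho_1-1).
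\]
\item\label{p:delay4} If $\rho_1=\ku$, then, for every run and every $n\le2\ku-1$,
\[
F(h_{n+1})-F^*\ge\Big(\frac{2\ku-1-n}{2\ku-1+n}\Big)^2\big(F(h_1)-F^*\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:delay}.
\end{proof}

The bounds in \ref{p:delay2} are equivalent when $\rho_1/\kl\to+\infty$. For bounded $\rho_1/\kl$, the whole relative spectrum matters. For $h\neq\hh$, let $\nu_1,\dots,\nu_{N-1}$ be the generalized eigenvalues of the quadratic forms $A$ and $H$ restricted to the hyperplane $\nabla F(h)^\perp$. They interlace the $\kappa_j$. Define
\begin{equation}\label{e:Phi}
\Phi(h)=\sum_{j=1}^{N}\varphi(\kappa_j)-\sum_{j=1}^{N-1}\varphi(\nu_j),
\end{equation}
where, for $t\ge\kl$,
\[
\varphi(t)=t-\kl+\sqrt{(t-\tfrac12)(t-\kl)}+(\kl-\tfrac12)\arcosh\sqrt{\frac{2t-1}{2\kl-1}} .
\]
For instance, $\Phi(h)=\varphi(\kappa_j)$ if $h-\hh$ is an eigenvector of $H^{-1}A$ associated with $\kappa_j$. Our main result is that $\Phi$ gives the optimal delay.

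\begin{proposition}\label{p:exact}
Suppose that Assumption~\ref{a:quad} holds with $\kl>1$. Then
\[
c\,\Phi(h_1)\le\Delta^*(h_1)\le\Big(1+\frac1{4\kl(\kl-1)}\Big)c\,\Phi(h_1),
\qquad\text{where}\quad c=\frac{2}{(2\kl-1)\log(1/q)} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:exact}.
\end{proof}

The two bounds differ by at most $12.5\%$ if $\kl\ge2$, and by at most $1.25\%$ if $\kl\ge5$. This holds uniformly in $N$, $\ku$ and $h_1$.

\subsection{Discussion on the choice of the subspace}

By Proposition~\ref{p:delay}, well-chosen subspaces reduce the gap $F-F^*$ by a factor $\epsilon$ in at most
\[
2\ku+\tfrac12\kl\log(1/\epsilon)+O\big(\kl\log(2\ku/\kl)\big)
\]
iterations. For large $\ku$ and small $\epsilon$, the half-quadratic algorithm generically needs about $\frac12\ku\log(1/\epsilon)$ iterations. The looseness $\ku$ can thus be paid once, instead of once per digit. It cannot be avoided, or replaced by $\sqrt{\ku}$. Indeed, in case \ref{p:delay4}, dividing the gap by $4$ takes at least $(2\ku-1)/3$ iterations, and the half-quadratic algorithm needs at most $\lceil\ku\log2\rceil$.

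The mechanism is simple. By \eqref{e:step}, a long step is possible only if it produces a large decrease of the cost. The half-quadratic algorithm first removes the error along the tight directions, and is then left with short steps. A good run may instead increase the error along $\cV$, and later use the decrease available there to pay for longer moves along the loose directions.

All our lower bounds apply under Assumption~\ref{a:grad}. They are not attained on every problem under this assumption: if $A$ is a multiple of $I_N$, every subspace containing the gradient yields the half-quadratic step. They are nevertheless attained or approached on suitable problems. We first show that the ranking suggested by $\theta_n$ can be reversed.

\begin{proposition}\label{p:example}
Let $1<\kl<\ku$ be arbitrary. Consider the quadratic problem in $\eR^3$ with
\[
H=\diag(1,\kl,1),\qquad A=\diag(\kl,\kl\,\ku,\kl),\qquad \hh=(0,0,1)^\top .
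\]
Let $h_1$ satisfy $F(h_1)\le F(0)$, and let its first two coordinates be nonzero. Then there are constants $C,C'>0$ such that, as $n\to+\infty$,
\[
F(h_n)-F^*\sim
\begin{cases}
C\,(1-1/\kl)^{2n}&\text{for the gradient-like algorithm,}\\
C'(1-1/\ku)^{2n}&\text{for the half-quadratic algorithm.}
\end{cases}
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:example}.
\end{proof}

The optimal delay can be approached as well, after adding two variables.

\begin{proposition}\label{p:ext}
Suppose that Assumption~\ref{a:quad} holds with $\kl>1$, and let $\epsilon>0$. There are a problem in $\eR^{N+2}$ and an initial point which satisfy Assumption~\ref{a:quad} and have the following properties.
\begin{enumerate}
\item The relative spectrum consists of $\kappa_1,\dots,\kappa_N$ and two more copies of $\kl$. The initial values of $\rho$ and $\Phi$ are within $\epsilon$ of the original ones.
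\item Some run satisfying Assumption~\ref{a:grad}, with subspaces of dimension at most three, has delay at most $\Delta^*(h_1)+\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:ext}.
\end{proof}

\section{Conclusion}

We have identified the best asymptotic rate that a choice of subspaces can give to the batch MM algorithm. For quadratic problems with constant curvature, we have also evaluated the number of iterations that this rate costs. Searching the whole space can be far from optimal at high accuracy, while at a fixed accuracy no subspace removes the linear dependence on the looseness of the majorant. It remains open to find the best rate on each individual problem under Assumption~\ref{a:grad}, and to treat relaxed stepsizes and the online setting.

\appendix

\section{Proof of Proposition~\ref{p:rate}}\label{ap:rate}

\subsection{Lower bound}

The sequence $(F(h_n))_{n\ge1}$ is nonincreasing. If its limit exceeds $F^*$, the ratio in \eqref{e:ratio} tends to $1$. Otherwise $h_n\to\hh$ by strong convexity. Set $e_n=h_n-\hh$, $d_n=h_{n+1}-h_n$ and $\|v\|_H^2=v^\top Hv$. We have $A(h_n)\to A$ and $\nabla F(h_n)=He_n+o(\|e_n\|)$. Hence \eqref{e:step} yields
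\[
(\kl-o(1))\|d_n\|_H^2\le d_n^\top A(h_n)d_n=-d_n^\top\nabla F(h_n)\le(1+o(1))\|d_n\|_H\|e_n\|_H .
\]
It follows that $\|e_{n+1}\|_H\ge(q-o(1))\|e_n\|_H$. Since $F(h_n)-F^*\sim\frac12\|e_n\|_H^2$, this proves \ref{p:rate1}.

\subsection{Attainment}

We may assume that $\|v\|=1$. We first reach the line $\hh+\eR v$, and may assume for this that $N\ge2$. Take a smooth path of unit vectors $u\colon[0,\frac34]\to\eR^N$ with $u(0)=e_1/\|e_1\|$ and $u(t)=v$ for $t\ge\frac12$. Let $\Gamma(t)$ be the point of the ray $\hh+\eR_+u(t)$ such that
\[
F(\Gamma(t))-F^*=(1-t)\big(F(h_1)-F^*\big).
\]
The derivative of $F$ along such a ray is positive away from $\hh$, so $\Gamma$ is $C^2$ by the implicit function theorem. For $t>\frac34$, set $\Gamma(t)=\Gamma(\frac34)-(t-\frac34)v$.

For $t\in[0,\frac12]$ and $t'>t$, let $Q_t(t')$ be the left-hand side of \eqref{e:step} with $h=\Gamma(t)$ and $d=\Gamma(t')-\Gamma(t)$. Since $B$ is bounded,
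\[
Q_t(t')=-(t'-t)\big(F(h_1)-F^*\big)+O\big((t'-t)^2\big)
\]
as $t'\downarrow t$, uniformly in $t$. There is thus $\delta>0$, independent of $t$, such that $Q_t(t+\delta)<0$. Moreover $Q_t$ is continuous and tends to $+\infty$ at infinity, so it vanishes at some $t'>t+\delta$. A run can therefore move from $\Gamma(t)$ to $\Gamma(t')$. After finitely many such steps the parameter exceeds $\frac12$, and the iterate lies on the line.

We then take $D_n=v$. Writing $h_n=\hh+\sigma_nv$, we get
\[
\sigma_{n+1}=\sigma_n-\frac{v^\top\nabla F(h_n)}{v^\top A(h_n)v},
\qquad
F(h_n)-F(h_{n+1})\ge\frac{(v^\top\nabla F(h_n))^2}{2v^\top A(h_n)v}.
\]
Boundedness of $B$ gives $v^\top\nabla F(h_n)\to0$, and strong convexity gives $\sigma_n\to0$. Unless some $\sigma_n$ vanishes, $\sigma_{n+1}/\sigma_n\to1-1/\rho(v)$. This proves \ref{p:rate2}.

\section{Proof of Proposition~\ref{p:delay}}\label{ap:delay}

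\subsection{Change of variables}

Set $M=2A-H\succ0$ and
\[
x=M^{1/2}(h-\hh),\qquad Z=M^{-1/2}HM^{-1/2},\qquad f(x)=x^\top Zx=2\big(F(h)-F^*\big).
\]
Condition \eqref{e:step} for a step from $x$ to $y$ becomes
\begin{equation}\label{e:chord}
\|y-x\|^2=f(x)-f(y).
\end{equation}
The eigenvalues of $K=Z^{-1}$ are the numbers $2\kappa_j-1$. The least one is $k=2\kl-1$, with eigenspace $\cW=M^{1/2}\cV$. We split the Euclidean norm as
\begin{equation}\label{e:split}
\|x\|^2=k\|x\|_Z^2+|x|_0^2,\qquad \|x\|_Z^2=f(x),\qquad |x|_0^2=x^\top(I_N-kZ)x ,
\end{equation}
where $|\cdot|_0$ is a seminorm with kernel $\cW$. For $x\ne0$, the normalized error $\xi=x/\|x\|_Z$ lies on the ellipsoid $\cE=\{f=1\}$, and
\begin{equation}\label{e:rho}
\|\xi\|^2=2\rho(h-\hh)-1,\qquad |\xi|_0^2=2\big(\rho(h-\hh)-\kl\big).
\end{equation}

\subsection{Lower bounds}\label{ap:lower}

Summing \eqref{e:chord} and using the Cauchy--Schwarz inequality gives
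\begin{equation}\label{e:CS}
\|x_{n+1}-x_1\|^2\le n\big(f(x_1)-f(x_{n+1})\big).
\end{equation}
If $x_{n+1}=0$, then $n\ge2\rho_1-1$ by \eqref{e:rho}. This is the lower bound in \ref{p:delay3}. If $\rho_1=\ku$, then $x_1$ is an eigenvector of $K$ for $2\ku-1$. Projecting onto it yields
\[
\|x_{n+1}-x_1\|^2\ge(2\ku-1)\big(\|x_1\|_Z-\|x_{n+1}\|_Z\big)^2 .
\]
Together with \eqref{e:CS}, this proves \ref{p:delay4}.

Now let $\kl>1$, so that $k>1$. Consider a step from $x$ to $y\neq x$. By \eqref{e:chord}, \eqref{e:split} and the triangle inequality,
\begin{equation}\label{e:onestep}
1\ge k\,\frac{\|x\|_Z-\|y\|_Z}{\|x\|_Z+\|y\|_Z}+\frac{|y-x|_0^2}{f(x)-f(y)} .
\end{equation}
In particular $y\neq0$. With $\ell=\log(\|x\|_Z/\|y\|_Z)$, the first term on the right is $k\tanh(\ell/2)$. Hence
\[
0\le\ell\le\ell_*:=2\artanh(1/k)=\log(1/q).
\]
Denoting by $\ell_i$ the value of $\ell$ at iteration $i$, we obtain $\Delta_n=\sum_{i=1}^n(1-\ell_i/\ell_*)$, a sum of nonnegative terms.

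Let $\xi$ and $\eta$ be the normalized versions of $x$ and $y$, and set $a=|\xi|_0$ and $b=|\eta|_0$. Then
\[
|y-x|_0^2\ge\big(a\|x\|_Z-b\|y\|_Z\big)^2=\big(f(x)-f(y)\big)(a^2-b^2)+\big(a\|y\|_Z-b\|x\|_Z\big)^2 .
\]
By concavity, $k\tanh(\ell/2)\ge\ell/\ell_*$ on $[0,\ell_*]$. Thus \eqref{e:onestep} gives
\begin{equation}\label{e:bell}
1-\ell/\ell_*\ge|\xi|_0^2-|\eta|_0^2 ,
\end{equation}
which also holds when $y=x$.

We claim that
\begin{equation}\label{e:align}
\text{along a run with finite delay, }\ |\xi_n|_0\to0 .
\end{equation}
Indeed, $\ell_n\to\ell_*$ along such a run. Any cluster point $(x,y)$ of $(x_n,x_{n+1})/\|x_n\|_Z$ therefore satisfies \eqref{e:chord} with $\ell=\ell_*$. This forces $y-x\in\cW$ in \eqref{e:onestep}, together with equality in the triangle inequality for $\|\cdot\|_Z$. The latter means that $y=qx$, so $x\in\cW$, which proves \eqref{e:align}.

Summing \eqref{e:bell} and using \eqref{e:align} and \eqref{e:rho} shows that every delay is at least $2(\rho_1-\kl)$.

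\subsection{Following a curve}

Here $\kl\ge1$ is arbitrary. Let $\xi\colon[0,+\infty[\to\cE$ be Lipschitz and piecewise $C^1$, and set $x(s)=\|x_1\|_Z\,e^{-s}\xi(s)$. Since $\xi^\top Z\xi'=0$, we have $\|\xi'-\xi\|_Z^2=1+\|\xi'\|_Z^2$. Therefore
\begin{equation}\label{e:L}
L:=\tfrac12\big(\|\xi'-\xi\|^2-k\big)=\tfrac k2\|\xi'\|_Z^2+\tfrac12|\xi'-\xi|_0^2\ge0 .
\end{equation}

\begin{lemma}\label{l:sample}
If $\|\xi(s)\|>1$, there is $\ell>0$ such that a run can go from $x(s)$ to $x(s+\ell)$ in one iteration. Any such $\ell$ satisfies
\begin{equation}\label{e:sample}
1\le k\tanh(\ell/2)+\int_s^{s+\ell}L .
\end{equation}
\end{lemma}
\begin{proof}
By scaling, we may assume that $s=0$ and $\|x_1\|_Z=1$. Let $d=x(\ell)-x(0)$. Condition \eqref{e:chord} states that $\|d\|^2/(1-e^{-2\ell})=1$. This quotient is continuous in $\ell>0$. It tends to $0$ as $\ell\to0$, and to $\|\xi(0)\|^2>1$ as $\ell\to+\infty$. A solution thus exists.

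Since $x'=e^{-s}(\xi'-\xi)$, the Cauchy--Schwarz inequality gives
\[
\frac{|d|_0^2}{1-e^{-2\ell}}\le\frac12\int_0^\ell|\xi'-\xi|_0^2 .
\]
On the other hand, $\|d\|_Z^2=(1-e^{-\ell})^2+e^{-\ell}\|\xi(\ell)-\xi(0)\|_Z^2$, so
\[
\frac{\|d\|_Z^2}{1-e^{-2\ell}}=\tanh(\ell/2)+\frac{\|\xi(\ell)-\xi(0)\|_Z^2}{2\sinh\ell}\le\tanh(\ell/2)+\frac12\int_0^\ell\|\xi'\|_Z^2 .
\]
Combining these bounds with \eqref{e:split} and \eqref{e:L} yields \eqref{e:sample}.
\end{proof}

\subsection{Upper bounds}

We may assume that $\xi_1\notin\cW$. Write $\xi_1=v\cos\alpha_1+w\sin\alpha_1$, with $v\in\cW\cap\cE$, $w\in\cW^\perp\cap\cE$ and $\alpha_1\in\,]0,\pi/2]$. Set
\[
\beta=\|w\|^2-k>0,\qquad a^2=|\xi_1|_0^2=\beta\sin^2\alpha_1,\qquad \gamma=1+\frac{a^2}k=\frac{2\rho_1-1}{2\kl-1}.
\]
Let $\xi(s)=v\cos\alpha(s)+w\sin\alpha(s)$, where $\alpha$ decreases from $\alpha_1$ at the speed for which $\|\xi'\|=\|\xi\|$. It reaches $0$ at some finite $\bar s$, and we set $\xi(s)=v$ for $s\ge\bar s$. On $[0,\bar s]$ we have $\frac12\|\xi'-\xi\|^2=\|\xi\|\|\xi'\|-\frac12(\|\xi\|^2)'$. Consequently,
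\[
T:=\frac12\int_0^{\bar s}\|\xi'-\xi\|^2=\frac{a^2}2+\int_0^{\alpha_1}\sqrt{k+\beta\sin^2\alpha}\,\sqrt{k+\beta\cos^2\alpha}\;d\alpha .
\]
We bound the last square root by $\sqrt\beta\cos\alpha+k/\sqrt{k+\beta\cos^2\alpha}$. This gives $T\le a^2/2+I_1+kI_2$, where
\begin{align*}
I_1&=\int_0^a\sqrt{k+t^2}\,dt=\frac a2\sqrt{k+a^2}+\frac k2\arsinh\frac a{\sqrt k}\le\frac{a^2}2+\frac k4+\frac k2\log(2\sqrt\gamma),\\
I_2&=\int_0^{\alpha_1}\Big(\frac{k+\beta\sin^2\alpha}{k+\beta\cos^2\alpha}\Big)^{1/2}d\alpha .
\end{align*}
If $\alpha_1\le\pi/4$, then $I_2\le\pi/4$. Otherwise $\beta\le2a^2$, so that $\lambda^2:=1+\beta/k\le2\gamma$. We then bound the numerator by $k+\beta$, substitute $t=\tan\alpha$, and split the integral at $1$ and $\lambda$:
\[
I_2\le\int_0^{+\infty}\frac{dt}{\sqrt{(1+t^2)(1+t^2/\lambda^2)}}\le2+\log\lambda\le2+\tfrac12\log(2\gamma).
\]
In both cases, $T\le a^2+k(3+\log\gamma)=m-1$.

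For $s<\bar s$ we have $\|\xi(s)\|^2>k\ge1$, so Lemma~\ref{l:sample} can be applied repeatedly. Since $\tanh(\ell/2)\le\ell/2$, each step satisfies $1\le\frac12\int_s^{s+\ell}\|\xi'-\xi\|^2$. At most $T$ steps therefore end before $\bar s$, and the next one ends in $\cW$. This proves \ref{p:delay1}.

From there, the error can be multiplied by $q$ at each iteration. If $\kl>1$, these further iterations add nothing to the delay, and each earlier one adds at most $1$. If $\kl=1$, one further iteration reaches $\hh$. This completes the proofs of \ref{p:delay2} and \ref{p:delay3}.

\section{Proof of Proposition~\ref{p:exact}}\label{ap:exact}

We keep the notation of Appendix~\ref{ap:delay} and set $z=1/k<1$. Then
\[
c=\frac z{\artanh z},\qquad \frac{ck}2=\frac1{\ell_*},\qquad \frac1{1-z^2}=1+\frac1{4\kl(\kl-1)} .
\]

\subsection{A Hamilton--Jacobi identity}

For $\xi\in\cE$, the vector $u=Z^{1/2}\xi$ has unit norm, and
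\[
K_\xi:=K-\xi\xi^\top=K^{1/2}(I_N-uu^\top)K^{1/2}.
\]
One eigenvalue of $K_\xi$ is $0$, with eigenvector $Z\xi$, which is normal to $\cE$. The others are those of the compression of $K$ to $u^\perp$. The substitution $d\mapsto Z^{1/2}M^{1/2}d$ maps $\nabla F(h)^\perp$ onto $u^\perp$, and shows that these eigenvalues are the numbers $2\nu_j-1\ge k$. Define
\[
\psi(t)=\int_k^{\max(t,k)}\sqrt{\frac\tau{\tau-k}}\,d\tau,\qquad S(\xi)=\tr\psi(K)-\tr\psi(K_\xi).
\]
The function $S$ is continuous and vanishes on $\cW\cap\cE$. It is nonnegative because $K_\xi\preceq K$. Differentiation shows that $\varphi(t)=t-\kl+\frac12\psi(2t-1)$. Taking traces gives $\sum_j\kappa_j-\sum_j\nu_j=\rho(h-\hh)$. Hence $\Phi$ depends only on $\xi$, and
\begin{equation}\label{e:PhiS}
\Phi(\xi)=\tfrac12\big(|\xi|_0^2+S(\xi)\big).
\end{equation}
Let $P$ be the orthogonal projector onto $\cW$, and let $\cE^\circ=\{\xi\in\cE\mid P\xi\neq0\}$.

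\begin{lemma}\label{l:HJ}
$S$ is smooth on $\cE^\circ$. Its gradient along $\cE$ satisfies
\[
\|\nabla S(\xi)\|=2|\xi|_0\qquad\text{and}\qquad(P\xi)^\top\nabla S(\xi)\le0 .
\]
\end{lemma}
\begin{proof}
The directions of $\cW$ orthogonal to $\xi$ contribute $\psi(k)=0$ to both traces. Thus $S(\xi)$ is the value at $(\|P\xi\|,\xi-P\xi)$ of the same function built from a matrix with a single eigenvalue $k$. By the chain rule, it suffices to treat the case $\cW=\eR w$ with $\|w\|=1$.

Let $\xi\in\cE^\circ$, and suppose that $(K_\xi-kI_N)y=0$. The inner product with $w$ gives $\xi^\top y=0$. Then $y\in\cW$, and so $y=0$. Hence the spectrum of $K_\xi$ lies in $\{0\}\cup\,]k,+\infty[$, near which $\psi$ is smooth. It follows that $S$ is smooth near $\xi$, with
\[
\nabla S(\xi)=2\psi'(K_\xi)\xi .
\]
This vector is tangent to $\cE$, since $\psi'(0)=0$. Next, $(K_\xi-kI_N)w=-(w^\top\xi)\xi$, that is,
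\begin{equation}\label{e:res}
(K_\xi-kI_N)^{-1}\xi=-\frac{w}{w^\top\xi}.
\end{equation}
On the spectrum of $K_\xi$, including at $0$, we have $\psi'(t)^2=1+k/(t-k)$. Therefore
\[
\tfrac14\|\nabla S(\xi)\|^2=\|\xi\|^2+k\,\xi^\top(K_\xi-kI_N)^{-1}\xi=\|\xi\|^2-k=|\xi|_0^2 .
\]
Finally, \eqref{e:res} gives
\[
(P\xi)^\top\nabla S(\xi)=-2(w^\top\xi)^2\,\xi^\top(K_\xi-kI_N)^{-1}\psi'(K_\xi)\,\xi\le0,
\]
because $\psi'(t)/(t-k)\ge0$ on that spectrum.
\end{proof}

Along a $C^1$ curve in $\cE^\circ$, we have $L=\frac12\big(\|\xi'\|^2+|\xi|_0^2\big)-\frac12(|\xi|_0^2)'$. Lemma~\ref{l:HJ} and \eqref{e:PhiS} turn this into
\begin{equation}\label{e:HJ}
L=\tfrac12\big\|\xi'+\tfrac12\nabla S(\xi)\big\|^2-\frac{d}{ds}\Phi(\xi).
\end{equation}

\subsection{Lower bound}

Consider a step from $x$ to $y=x+d$ with $d\ne0$, and let $\zeta=f(d)/\|d\|^2\in\,]0,z]$. By \eqref{e:chord},
\[
\frac{d}{dt}f(x+td)=-\|d\|^2\big(1-(2t-1)\zeta\big)<0\qquad(0\le t\le1).
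\]
The segment $[x,y]$ can thus be written as $\|x\|_Z\,e^{-s}\xi(s)$, with $s\in[0,\ell]$ and $\xi(s)\in\cE$. Changing variables from $s$ to $t$ gives
\[
\frac{k\ell}2+\int_0^\ell L=\frac12\int_0^\ell\|\xi'-\xi\|^2=\int_0^1\frac{dt}{1-(2t-1)\zeta}=\frac{\artanh\zeta}\zeta\le\frac1c .
\]
If $Px$ or $Py$ is nonzero, the curve $\xi$ leaves $\cE^\circ$ at one point at most. Integrating \eqref{e:HJ} and using the continuity of $\Phi$ yields $\int_0^\ell L\ge\Phi(\xi(0))-\Phi(\xi(\ell))$. Hence
\begin{equation}\label{e:bell2}
1-\ell/\ell_*\ge c\,\big(\Phi(\xi(0))-\Phi(\xi(\ell))\big).
\end{equation}
If $Px=Py=0$, adding the same vector of $\cW$ to $x$ and $y$ preserves \eqref{e:chord}. Letting this vector tend to $0$ shows that \eqref{e:bell2} still holds. It also holds when $d=0$.

Along a run with finite delay, $\Phi(\xi_n)\to0$ by \eqref{e:align}. Summing \eqref{e:bell2} proves that $\Delta^*(h_1)\ge c\,\Phi(h_1)$.

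\subsection{Upper bound}

Suppose first that $\xi_1\in\cE^\circ$, and let $\xi(s)$ solve $\xi'=-\frac12\nabla S(\xi)$ with $\xi(0)=\xi_1$. By Lemma~\ref{l:HJ}, $\|P\xi(s)\|$ is nondecreasing. The solution thus stays in a compact subset of $\cE^\circ$, and is defined and Lipschitz on $[0,+\infty[$. Since $\Phi\ge0$, \eqref{e:HJ} gives $\int_0^{+\infty}L\le\Phi(\xi_1)$.

If $\xi_1\notin\cE^\circ$, we first join $\xi_1$ to a point of $\cE^\circ$ by an arbitrarily short arc of $\cE$, traversed at unit speed. In both cases, for every $\epsilon>0$, we obtain a curve starting at $\xi_1$ such that $\int_0^{+\infty}L\le\Phi(\xi_1)+\epsilon$.

As $\|\xi\|^2\ge k>1$, Lemma~\ref{l:sample} produces a run along this curve. The numbers $X_n=1-k\tanh(\ell_n/2)$ lie in $[0,1]$, and their sum is at most $\Phi(\xi_1)+\epsilon$ by \eqref{e:sample}. By the mean value theorem,
\[
1-\frac{\ell_n}{\ell_*}=\frac{\artanh z-\artanh(z-zX_n)}{\artanh z}\le\frac{c}{1-z^2}\,X_n .
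\]
Summing over $n$ and letting $\epsilon\to0$ completes the proof.

\section{Proof of Proposition~\ref{p:example}}\label{ap:example}

The statement on the half-quadratic algorithm follows from $I_3-A^{-1}H=\diag(q,1-1/\ku,q)$. Consider the gradient-like algorithm. It converges to $\hh$ by \cite[Proposition~1]{CP16}, applied with $\Psi=0$ and $B=A-H$.

Write the current error as $(a,b,p)^\top$, suppose that $a\neq0$, and set $t=b/a$. Since $F(h_n)\le F(0)=F^*+\frac12$, we have $|p|\le1$. Hence $\mu:=\kl+(\kl-1)p\ge1$. The gradient $g=(a,\kl b,p)^\top$ and the iterate $(a,b,1+p)^\top$ span the plane with normal vector
\[
u=\big(\mu b,\,-a,\,(1-\kl)ab\big)^\top .
\]
The step is therefore $-A^{-1}(g-\lambda u)$, with $\lambda=u^\top A^{-1}g/u^\top A^{-1}u$. Setting
\[
\chi=\big(\mu^2+(\kl-1)^2a^2\big)t^2,\qquad \omega=\frac{\ku-1}{1+\ku\chi},
\]
we find $u^\top A^{-1}g=(1-1/\ku)ab$ and $u^\top A^{-1}u=a^2(\chi+1/\ku)/\kl$. Thus $\lambda=\kl\omega t$, and the next error is given by
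\begin{equation}\label{e:ex}
a^+=(q+\mu\omega t^2)\,a,\qquad b^+=\omega\chi\,b,\qquad p^+=qp-(\kl-1)\omega b^2 .
\end{equation}
In particular, $a$ and $b$ never vanish. As the error tends to $0$, $\mu t^2/\chi\to1/\kl$, and so
\[
0<\frac{t^+}{t}=\frac{(\ku-1)\chi}{q(1+\ku\chi)+(\ku-1)\mu t^2}\le\frac{\ku-1}{\ku-1/\kl+o(1)} .
\]
The last bound tends to a number smaller than $1$, so $t_n\to0$ geometrically. The sequences $\mu$ and $\omega$ are bounded. By \eqref{e:ex}, $q^{-n}a_n$ converges to a nonzero limit, and $q^{-n}b_n\to0$. The increments of $q^{-n}p_n$ are then $O(q^n)$, so this sequence converges too. Hence $q^{-2n}(F(h_n)-F^*)$ has a positive limit.

\section{Proof of Proposition~\ref{p:ext}}\label{ap:ext}

\subsection{A nearly optimal run which enters $\hh+\cV$}

Take a run with delay smaller than $\Delta^*(h_1)+\epsilon/2$. Deleting its null steps only reduces the delay, so we may assume that all steps $d_n$ are nonzero. Let $e_n=h_n-\hh$, and let $\Pi$ be the $H$-orthogonal projector onto $\cV$. By \eqref{e:align}, $e_n-\Pi e_n=o(\|e_n\|)$. Consider the quadratic polynomial
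\[
Q_n(\sigma)=d^\top(He_n+Ad),\qquad d=\sigma\Pi e_n-e_n .
\]
The coefficients of $Q_n/(e_n^\top He_n)$ converge to those of $\kl(\sigma-1)(\sigma-q)$. For large $n$, $Q_n$ therefore has a simple root $\sigma_n$, with $\sigma_n\to q$.

Fix a large index $j$, and replace $h_{j+1}$ by $\hh+\sigma_j\Pi e_j$. This step satisfies \eqref{e:step}, and its contribution to the delay tends to $0$ as $j\to+\infty$. We may thus assume that $\Delta_j<\Delta^*(h_1)+\epsilon$ for the modified run.

\subsection{Extended problem}

For $\delta>0$, consider on $\eR^{N+2}$ the cost and the curvature
\[
F(h)+\tfrac12\delta^{-4}y_1^2+\tfrac12(y_2-\delta^{-2})^2,\qquad \diag(A,\kl\delta^{-4},\kl).
\]
In the coordinates $(h,p,w)$, with $p=\delta^{-2}y_1$ and $w=y_2-\delta^{-2}$, they become $F(h)+\frac12(p^2+w^2)$ and $\diag(A,\kl,\kl)$, which do not depend on $\delta$. We start from $(h_1,\delta,0)$. The relative spectrum is as claimed. As $\delta\to0$, the initial values of $\rho$ and $\Phi$ tend to the original ones, by continuity and because $\varphi(\kl)=0$.

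Assumption~\ref{a:grad} refers to the gradient and the iterate in the coordinates $(h,y_1,y_2)$. In the new coordinates, these two directions read
\[
\big(\nabla F(h),\,\delta^{-4}p,\,w\big)\qquad\text{and}\qquad\big(h,\,p,\,w+\delta^{-2}\big).
\]
Suppose that the point is bounded and that $p$ is of exact order $\delta$. After rescaling, these directions are then
\begin{equation}\label{e:dirs}
(0,1,0)+O(\delta^2)\qquad\text{and}\qquad(0,0,1)+O(\delta^2).
\end{equation}

At each iteration $n<j$, we use the subspace spanned by these two directions and by $(d_n,0,0)$. The MM step depends smoothly on the current point and on a basis of the subspace. Since $q>0$, induction shows that the $n$-th iterate is $(h_n,q^{n-1}\delta,0)+O(\delta^2)$ for $n\le j$.

At iteration $j$, we look for a next iterate of the form $(\hh+\sigma\Pi e_j,p',w')$. The gradient of the majorant at this point must be orthogonal to the step and to the two directions \eqref{e:dirs}. These are three polynomial equations in $(\sigma,p',w')$. As $\delta\to0$, their coefficients converge to those of
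\[
Q_j(\sigma)+\kl\big(p'^2+w'^2\big)=0,\qquad \kl p'=0,\qquad \kl w'=0 .
\]
The solution $(\sigma_j,0,0)$ of this system is nondegenerate. By the implicit function theorem, there is a solution for small $\delta$, and it tends to $(\sigma_j,0,0)$. The corresponding step is the MM step in the subspace that it spans with the two directions.

The error now lies in $\cV\times\eR^2$, which is the eigenspace of the extended problem for $\kl$. From then on, we use the subspace spanned by the gradient, the iterate and the error. It contains the half-quadratic step, so the error is multiplied by $q$ at each iteration and no further delay occurs. By \eqref{e:delay}, the total delay tends to $\Delta_j$ as $\delta\to0$. It is therefore smaller than $\Delta^*(h_1)+\epsilon$ for small $\delta$.

\begin{thebibliography}{99}

\bibitem{CIM11}
E.~Chouzenoux, J.~Idier, and S.~Moussaoui,
``A majorize-minimize strategy for subspace optimization applied to image restoration,''
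\emph{IEEE Trans. Image Process.}, vol.~20, no.~6, pp.~1517--1528, 2011.

\bibitem{CJPT13}
E.~Chouzenoux, A.~Jezierska, J.-C. Pesquet, and H.~Talbot,
``A majorize-minimize subspace approach for $\ell_2$-$\ell_0$ image regularization,''
\emph{SIAM J. Imag. Sci.}, vol.~6, no.~1, pp.~563--591, 2013.

\bibitem{HL04}
D.~R. Hunter and K.~Lange,
``A tutorial on MM algorithms,''
\emph{Amer. Stat.}, vol.~58, no.~1, pp.~30--37, 2004.

\bibitem{AIG06}
M.~Allain, J.~Idier, and Y.~Goussard,
``On global and local convergence of half-quadratic algorithms,''
\emph{IEEE Trans. Image Process.}, vol.~15, no.~5, pp.~1130--1142, 2006.

\bibitem{NN05}
M.~Nikolova and M.~Ng,
``Analysis of half-quadratic minimization methods for signal and image recovery,''
\emph{SIAM J. Sci. Comput.}, vol.~27, no.~3, pp.~937--966, 2005.

\bibitem{CP16}
E.~Chouzenoux and J.-C. Pesquet,
``Convergence rate analysis of the majorize-minimize subspace algorithm -- extended version,''
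arXiv:1603.07301, 2016.

\bibitem{VR08}
R.~Varadhan and C.~Roland,
``Simple and globally convergent methods for accelerating the convergence of any EM algorithm,''
\emph{Scand. J. Stat.}, vol.~35, no.~2, pp.~335--353, 2008.

\bibitem{ZAL11}
H.~Zhou, D.~Alexander, and K.~Lange,
``A quasi-Newton acceleration for high-dimensional optimization algorithms,''
\emph{Stat. Comput.}, vol.~21, no.~2, pp.~261--273, 2011.

\bibitem{KGT17}
E.~de Klerk, F.~Glineur, and A.~B. Taylor,
``On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions,''
\emph{Optim. Lett.}, vol.~11, no.~7, pp.~1185--1199, 2017.

\bibitem{KDG26}
I.~Kuruzov, I.~Dorofeev, and A.~Gasnikov,
``Forgetting matters: when subspace optimization accelerates without the strong convexity parameter,''
arXiv:2611.00727, 2026.

\bibitem{PMDS26}
L.~Pepa, M.~A. Marashli, T.~Dorigo, and F.~Sandin,
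``Adaptive gradient geometry with memory: local optimality, trajectory value, and the limits of greedy selection,''
arXiv:2611.35859, 2026.

\bibitem{Jacobi}
C.~G.~J. Jacobi,
\emph{Vorlesungen \"uber Dynamik},
Reimer, Berlin, 1866.

\bibitem{Moser80}
J.~Moser,
``Geometry of quadrics and spectral theory,''
in \emph{The Chern Symposium 1979}, pp.~147--188, Springer, New York, 1980.

\end{thebibliography}

\end{document}
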